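\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\s}{\mathbf s}
\newcommand{\h}{\mathbf h}
\newcommand{\w}{\mathbf w}
\newcommand{\q}{\mathbf q}
\newcommand{\lam}{\bm\lambda}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Lo}{\mathcal L}
\newcommand{\Pop}{\mathsf P}
\newcommand{\Pt}{\tilde{\mathsf P}}
\newcommand{\pt}{\tilde p}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\title{Time-Contrastive Learning and Nonlinear ICA\\ without Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-contrastive learning (TCL) trains a feature extractor and a linear softmax classifier to tell which segment of a time series a data point comes from. Hyv\"arinen and Morioka proved that TCL solves nonlinear independent component analysis (ICA) up to a linear map when the sources follow an exponential family, so that the classifier can reproduce the true posterior. We show that exact separation does not require a correct model of the posterior. If $n$ nonparametric sources are modulated independently, then TCL with a small variance penalty and $O(n)$ features returns functions of the individual sources, up to a rotation. The mixing can be any measurable injection. At approximate optima, the remaining nonlinear mixing is bounded linearly in the excess loss, with a constant independent of $n$. Near exponential families with bounded statistics, separation is exact with no penalty and exactly $n$ features. For arbitrary modulations we give an error bound that has the original theorem as a zero-error case.
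\end{abstract}

\section{Introduction}

Nonlinear ICA tries to recover independent sources from an unknown nonlinear mixture. This is impossible from a single distribution \cite{HP99}. Hyv\"arinen and Morioka \cite{HM16} showed that nonstationarity makes it possible, and that an ordinary classifier suffices. Suppose that source $i$ has log-density $\lambda_i(\tau)q(s_i)-\log Z$ in segment $\tau$, that the mixing is smooth and invertible, and that the matrix $[\lambda_i(\tau)-\lambda_i(1)]$ has rank $n$. Their Theorem~1 says that the $n$ features of an optimal segment classifier equal $q(s_1),\dots,q(s_n)$ up to an invertible affine map.

The proof equates the classifier with the true posterior, which is possible only because of the exponential family. Later results for linear softmax layers and related models also start from an exact equality of distributions \cite{iVAE,ICE,Roeder,Zimmermann,Reizinger}; see \cite{Yi} for a recent unification. Such an equality is a strong requirement. For a Student $t$ source with a continuously varying scale, no finite number of features represents the posterior.

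Nonparametric sources have been treated by changing the method. Generalized contrastive learning \cite{HST19} uses a nonlinear output layer and constrains the feature extractor to be a diffeomorphism. It also needs smooth densities and a rank condition on their derivatives. Its finite-sample analysis \cite{LyuFu} includes approximation error as a term in the error bound. Slow feature analysis separates independent processes, but it also produces products of functions of different sources, which must then be removed \cite{Sprekeler}. Experiments suggest that softmax models tolerate misspecification \cite{Zimmermann} and place independent factors in orthogonal subspaces \cite{Shai}. Yet a good fit alone cannot explain this, since softmax models with nearly equal distributions can have very different features \cite{Nielsen}.

Here, we prove that TCL can separate the sources exactly even though its model of the posterior is wrong. We know of no earlier guarantee of this kind for TCL.

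First, we add a quadratic penalty to the loss and express the result through a surrogate density, which takes over the role of the true density in the original proof. Second, we define a model with no parametric form and no smoothness, in which the sources are modulated independently of each other. Finally, we show that every optimum consists of functions of single sources, up to a rotation (Theorem~\ref{thm:main}), and we deduce that the model is identifiable.

Theorem~\ref{thm:main} uses two things that \cite{HM16} does not: the penalty, and independent modulations in place of the rank condition. We address each in an extension. Theorem~\ref{thm:plain} removes the penalty near exponential families, and Section~\ref{sec:examples} shows that it cannot be removed in general. Theorem~\ref{thm:design} treats arbitrary modulations, for a network wide enough to fit the posterior.

We use several known ideas. Quadratic penalties on two factors amount to a trace norm on their product \cite{Srebro}, a fact that has been applied to softmax classifiers with unconstrained features \cite{Zhu,Zhao}. The conditional expectation operator of independent pairs is a tensor product \cite{Witsenhausen}. Our new step is to show that the optimality condition of the penalized logistic loss is preserved under such products.

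\section{Time-contrastive learning with a variance penalty}
\label{sec:tcl}

Let $\x$ be a data point and $\tau$ the label of its segment. Write $\pi$ for the law of $\tau$ and $\mu$ for the pooled law of $\x$. The set of labels may be finite or infinite, and all spaces are standard Borel. TCL learns features $\h(\x)\in\R^m$, weights $\w(\tau)\in\R^m$ and biases $b(\tau)$. The posterior of the classifier has the following density with respect to $\pi$:
\begin{equation}
r(\x,\tau)=\frac{\exp(\w(\tau)^T\h(\x)+b(\tau))}{\int\exp(\w(\tau')^T\h(\x)+b(\tau'))\,\pi(d\tau')}.
\end{equation}
As in \cite{HM16}, we assume infinite data and universal approximation. Thus we minimize
\begin{equation}
\Lo(\h,\w,b)=-\E\log r(\x,\tau)+\Omega(\h,\w)
\end{equation}
over all square-integrable $\h,\w$ and integrable $b$. For finitely many segments, the first term is the usual cross-entropy up to a constant. We consider two penalties, indexed by $\kappa$:
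\begin{align}
\kappa=0:\qquad \Omega&=\tfrac\beta2\,\E\big[\,|\h-\E\h|^2+|\w-\E\w|^2\,\big],\label{eq:pen0}\\
\kappa=1:\qquad \Omega&=\tfrac\beta2\,\E\big[\,|\h-\E(\h\mid\tau)|^2+|\w-\E(\w\mid\x)|^2\,\big].\label{eq:pen1}
\end{align}
Constants added to $\h$ and $\w$ can be absorbed in $b$ and in the normalization, so we may always take $\h,\w$ to be centred. Then \eqref{eq:pen0} is ordinary weight decay on the features and on the last layer.

Penalty \eqref{eq:pen1} is the minimum of $\frac\beta2\E[\,|\h(\x)-\m c(\tau)|^2+|\w(\tau)-\m v(\x)|^2\,]$ over class centres $\m c$ and an auxiliary output $\m v$. It can therefore be trained together with the rest of the network. Its first half is the centre loss of \cite{Wen}. The original TCL is the case $\beta=0$.

\section{TCL as approximator of a surrogate density}
\label{sec:surrogate}

Let $p$ be the density of $(\x,\tau)$ with respect to $\mu\otimes\pi$. Double integrals and norms of kernels always refer to $\mu\otimes\pi$. The density has \emph{unit marginals}: $\int p\,d\mu=\int p\,d\pi=1$.

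Let $\pt$ be any other density with unit marginals, with $\log\pt$ bounded. For scalar functions $y(\x)$ and $z(\tau)$ define the quadratic form
\begin{equation}
\Gamma(y,z)=\Omega(y,z)-\iint(p-\pt)\,yz .
\end{equation}
A function of $\x$ alone, or of $\tau$ alone, has the same mean under $p$ and $\pt$. Since $\log r$ is $\w^T\h$ plus two such functions,
\begin{equation}
\Lo(\h,\w,b)=-\iint\pt\log\pt+D(\pt\,\|\,r)+\sum_{j=1}^m\Gamma(h_j,w_j),
\label{eq:identity}
\end{equation}
where $D(\pt\|r)=\iint\pt\log(\pt/r)$. The logarithm of the denominator of $r$ has an integrable lower bound by Jensen's inequality, so both sides are well defined in $(-\infty,\infty]$.

The argument of \cite{HM16} corresponds to $\beta=0$ and $\pt=p$. We will instead find a surrogate $\pt$ that the classifier can represent and for which $\Gamma\ge0$.

The divergence in \eqref{eq:identity} controls the logits. Write $\log\pt=K+\tilde a(\x)+\tilde b(\tau)$, where $K$ has mean zero in each variable. For centred $\h,\w$,
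\begin{equation}
D(\pt\,\|\,r)\ \ge\ \frac{\inf\pt}{48}\,\min(t,t^2),\qquad t=\|\w^T\h-K\|_1 .
\label{eq:control}
\end{equation}
To see this when $D$ is finite, put $\Delta=\log(r/\pt)$ and $\theta(v)=e^{-v}-1+v$. On $[0,\infty)$ the function $\theta$ is convex, increasing and at least $\min(v,v^2)/3$. Therefore $D=\iint\pt\,(e^\Delta-1-\Delta)\ge(\inf\pt)\,\theta(\|\Delta\|_1)$. Centring in both variables maps $\Delta$ to $\w^T\h-K$ and has norm at most $4$ on $L^1$, which gives \eqref{eq:control}.

\section{Nonparametric nonstationary ICA model}
\label{sec:model}

Each source $s_i$ has a \emph{modulator} $u_i=u_i(\tau)$, which determines its distribution in segment $\tau$. The sources are independent within each segment, and we observe a mixture:
\begin{equation}
P(d\s\mid\tau)=\prod_{i=1}^nP_i(ds_i\mid u_i(\tau)),\qquad \x=\m f(\s).
\label{eq:model}
\end{equation}
The modulators and the kernels $P_i$ are unknown. Sources and modulators may be continuous, discrete or vector-valued. The mixing $\m f$ is any Borel injection, so Borel functions of $\x$ are the same as Borel functions of $\s$. Stationary sources are allowed.

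We say that the sources are \emph{independently modulated} if $u_1,\dots,u_n$ are independent under $\pi$. The sources are then also independent in the pooled data. This describes a full factorial design. It also describes the population of segments when each source draws its parameters at random, separately from the other sources. Piecewise stationarity is not essential: for independent source processes, one can use the label $\tau=\x_{t-1}$ with $u_i=s_i(t-1)$.

Let $\mu_i$ and $\pi_i$ be the laws of $s_i$ and $u_i$. Our only regularity condition is that the segments overlap. We require $(s_i,u_i)$ to have a density $p_i$ with respect to $\mu_i\otimes\pi_i$ such that, almost everywhere,
\begin{equation}
p_i>0,\qquad \int p_i(s,u)^2\,\mu_i(ds)\le\chi^2<\infty .
\label{eq:overlap}
\end{equation}
This holds for any finite family of equivalent laws. It holds for Student $t$ sources with scale in a compact subset of $(0,\infty)$, since $p_i$ is then bounded. It also holds for the Gaussian and Laplacian sources of \cite{HM16}, with $\lambda$ uniform on a compact subinterval of $(0,\infty)$, since then $p_i\le C(1+|q(s)|)$.

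Let $\Pop_iy=\E(y(s_i)\mid u_i)$ act on centred square-integrable functions. Its norm $\rho_i$ is the maximal correlation of $s_i$ and $u_i$. By \eqref{eq:overlap}, $\Pop_i$ is Hilbert--Schmidt, so the norm is attained at some $y$. If $\rho_i$ were $1$, this $y$ would have zero conditional variance, and $p_i>0$ would make it constant. Hence
\[
\rho:=\max_i\rho_i<1 .
\]

\section{Solving nonparametric nonlinear ICA by TCL}
\label{sec:main}

We now apply the method of Section~\ref{sec:tcl} to the model of Section~\ref{sec:model}. Put
\begin{equation}
\gamma=\begin{cases}\beta(1-2\rho-\beta),&\kappa=0,\\[2pt]
\beta(1-\rho)^2\,[\,1-\rho^2-\beta(1+\rho)^2\,],&\kappa=1.\end{cases}
\label{eq:gamma}
\end{equation}

\begin{Theorem}\label{thm:main}
Suppose that:
\begin{enumerate}
\item[A1.] The data follow \eqref{eq:model} and satisfy \eqref{eq:overlap}.
\item[A2.] The sources are independently modulated.
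\item[A3.] Either $\kappa=1$ and $0<\beta<(1-\rho)/(1+\rho)$, or $\kappa=0$ and $0<\beta<1-2\rho$.
\end{enumerate}
Then there are bounded centred functions $\q_i(s_i)$ and $\lam_i(u_i)$ with values in $\R^{k_i}$, each with linearly independent entries, where $k_i\ge0$ is bounded in terms of $\chi,\rho,\beta$ only. They depend only on the penalty and on the law of $(s_i,u_i)$. Stack them into vectors $\q(\s)$ and $\lam(\tau)$ of length $k=\sum_ik_i$. For every $m\ge k$ the following hold.
\begin{enumerate}
\item[(a)] The loss attains its minimum, and every minimizer satisfies
\begin{equation}
\h(\x)=\m O\,\q(\s)+\m d,\qquad \w(\tau)=\m O\,\lam(\tau)+\m d'
\label{eq:result}
\end{equation}
almost surely, for constant vectors $\m d,\m d'$ and an $m\times k$ matrix $\m O$ with $\m O^T\m O=\m I$.
\item[(b)] If the loss is within $\varepsilon$ of its minimum, there are functions $\m g_i$ such that
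\begin{equation}
\E\Big|\h(\x)-\sum_{i=1}^n\m g_i(s_i)\Big|^2\le\frac{2\varepsilon}{\gamma}.
\label{eq:stable}
\end{equation}
If $\varepsilon\le1$, then also $\E|\h-\m O\q-\m d|^2\le C\sqrt\varepsilon$ for some $\m O,\m d$ as in (a). The constant $C$ depends on the source model and the penalty, but not on $\m f$ or $m$.
\item[(c)] We have $k_i\ge1$ whenever $\rho_i>\beta$. As $\beta\to0$, the mutual information $I(\q_i(s_i);\tau)$ tends to $I(s_i;\tau)$.
\end{enumerate}
\end{Theorem}

Since $\rho<1$, Assumption A3 with $\kappa=1$ places no restriction on the data. Neither the range of $\beta$ nor the constant in \eqref{eq:stable} depends on $n$. The feature extractor is not constrained to be invertible, and $n$ need not be known.

\medskip\noindent\textit{Sketch of proof} (the full proof is in the Supplementary Material). For one source, we show that the penalized optimum is a surrogate $\pt_i=\exp(\lam_i^T\q_i+a_i+b_i)$ of finite order with $\Gamma_i\ge0$. We then use $\pt=\prod_i\pt_i$ in \eqref{eq:identity}. The main task is to show that $\Gamma$ is positive on functions involving several sources. An operator inequality reduces this to the scalar inequality
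\[
F(\sigma)F(\sigma')\le F(\sigma\sigma')-\gamma\quad(0\le\sigma,\sigma'\le\rho),\qquad F(\sigma)=\sigma+\beta(1-\kappa\sigma^2).
\]
Both variable terms in \eqref{eq:identity} are then nonnegative, and they vanish together only at solutions of the form \eqref{eq:result}. \qed

\medskip
The rotation can be removed by a linear method. Let $V$ be the span of the centred features of a minimizer. By \eqref{eq:result}, $V=\bigoplus_iV_i$, where $V_i$ is spanned by the entries of $\q_i(s_i)$. Linear independent subspace analysis splits $V$ into subspaces that are mutually independent under $\mu$ and cannot be split further. If all $k_i\le1$, it is linear ICA.

\begin{Corollary}\label{cor:isa}
If $V=\bigoplus_jW_j$ with mutually independent $W_j$, then $V=\bigoplus_{i,j}(V_i\cap W_j)$. Hence every subspace found by independent subspace analysis consists of functions of a single source.
\end{Corollary}

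\noindent\textit{Proof:} This is the known uniqueness of independent subspaces in the absence of Gaussian components \cite{GutchTheis}; we include an argument. Let $\bm\xi$ be the random vector formed by an orthonormal basis of $V$. It is bounded. Put $\Psi(v)=\log\E e^{v^T\bm\xi}$ and $N(v)=\nabla^2\Psi(v)-\m I$.

If $E$ is the orthogonal projection onto some $V_i$ or $W_j$, then $\Psi(v)=\Psi(Ev)+\Psi(v-Ev)$. Differentiating twice and using $N(0)=0$ gives $EN(v)=N(v)E=N(Ev)$. For two such projections,
\[
EE'N(v)=EN(v)E'=N(Ev)E'=E'N(Ev)=E'EN(v).
\]
The ranges of the $N(v)$ span $\R^k$. Otherwise some unit vector $v_0$ would satisfy $\Psi(tv_0)=t^2/2$, and the bounded variable $v_0^T\bm\xi$ would be Gaussian. So the projections commute, which proves the first claim. For fixed $j$ the spaces $V_i\cap W_j$ are independent, which proves the second. \qed

\medskip
We next turn to identifiability of the model. Define the \emph{informative part} of a source as its minimal sufficient statistic $\bar s_i=P(u_i\in\cdot\mid s_i)$. In the model of \cite{HM16} it is equivalent to $q(s_i)$, and for a Student $t$ scale family it is equivalent to $|s_i|$. Call a source \emph{divisible} if $\bar s_i$ is itself a one-to-one mixture of two nonstationary, independently modulated sources. Such a source could equally be counted as two. This is the only obstruction to identifiability.

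\begin{Corollary}\label{cor:ident}
Suppose that two models satisfying A1 and A2 give the same law of $(\x,\tau)$, and that neither has a divisible source. Then they have the same number of nonstationary sources. The informative parts of these sources agree almost surely, up to a permutation and component-wise bijections.
\end{Corollary}

\noindent\textit{Proof:} Mark the second model by primes. Take $\kappa=1$ and a sequence $\beta\to0$ satisfying A3 for both models. For each $\beta$ fix a centred minimizer with $m$ large enough for both. It has the form \eqref{eq:result} in each model.

Let $R_i,R_j'\subset\R^m$ be the column spaces of the blocks of $\m O$ and $\m O'$. Both families sum to the range of the covariance of $\h$. The map $v\mapsto v^T\h$ identifies this range with $V$, and it sends $R_i$ to $V_i$ and $R'_j$ to $V_j'$. By Corollary~\ref{cor:isa}, $R_i=\bigoplus_j(R_i\cap R_j')$.

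Let $s_{ij}$ and $u_{ij}$ collect the projections of $\h$ and $\w$ onto $R_i\cap R'_j$, over all $\beta$ in the sequence. By Lemma~\ref{lem:single} below, $\q_i$ is a function of $\bar s_i$. So the pair $(s_{ij},u_{ij})$ is a function of $(\bar s_i,u_i)$, and also of $(\bar s_j',u_j')$. These pairs are therefore mutually independent.

By the same lemma and Pinsker's inequality, $p_i$ is an $L^1$ limit of functions of $(\q_i,\lam_i)$. Hence $p_i$ is a function of $(s_{ij})_j$ and $(u_{ij})_j$. It follows that $\bar s_i$ is equivalent to $(s_{ij})_j$, and that the $s_{ij}$ satisfy \eqref{eq:model} with the independent modulators $u_{ij}$. A stationary $s_{ij}$ is constant, by minimality of $\bar s_i$. Thus each nonstationary, indivisible source $i$ has exactly one nonconstant $s_{ij}$. The same holds with the models exchanged, and this gives the matching. \qed

\medskip
Families with a strictly monotone likelihood ratio are indivisible. These include one-parameter exponential families and Student $t$ scale families. Indeed, for such a family the ratio $p_i(s,u)p_i(\tilde s,\tilde u)/[p_i(s,\tilde u)p_i(\tilde s,u)]$ differs from $1$ whenever both the informative parts and the parameters differ. For a divisible source, it equals $1$ if we resample the first factor and the modulator of the second.

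\paragraph{Summary of Theory}
For independently modulated sources, penalized TCL followed by linear subspace analysis separates the sources exactly, with finitely many features per source. At a fixed $\beta$ the features may discard some information about each source, but they never mix two sources. The discarded information about $\tau$ vanishes as $\beta\to0$, while the number of features may grow.

\paragraph{Extension 1: No penalty and exactly $n$ features}
The algorithm of \cite{HM16}, with no change, also separates exactly beyond exponential families. If the log-densities deviate from such a family by $\delta$, one would expect mixing of order $\delta$. In fact there is none.

\begin{Theorem}\label{thm:plain}
For every $n$ and $M$ there is $\delta>0$ with the following property. Assume \eqref{eq:model} and A2, and let the conditional log-density of source $i$ be
\begin{equation}
q_{i,0}(s_i)+\nu\,[\,\lambda_i^0(u_i)\,q_i^0(s_i)+e_i(s_i,u_i)\,]-\log Z_i(u_i),\qquad 0<\nu\le1 .
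\label{eq:near}
\end{equation}
Suppose that $\lambda_i^0$ and $q_i^0$ are bounded in absolute value by $M$ and have pooled variances at least $1/M$, and that the $e_i$ are arbitrary measurable functions with $|e_i|\le\delta$. Then the loss with $\beta=0$ and $m=n$ attains its minimum. There are nonconstant scalar functions $q_i$ such that every minimizer satisfies
\[
(q_1(s_1),\dots,q_n(s_n))^T=\m A\h(\x)+\m d
\]
with $\m A$ invertible. Moreover, $\|q_i-q_i^0\|_\infty\le C(M)\|e_i\|_\infty$.
\end{Theorem}

The proof is in the Supplementary Material. Since $\delta$ does not depend on $\nu$, the theorem also covers weak modulation of families that are not exponential. For example, let Student $t$ sources have log-scales $\nu\lambda_i^0(u_i)$. The first two derivatives of the log-density in the log-scale are bounded uniformly in $s_i$. Taylor's formula gives \eqref{eq:near} with $e_i=O(\nu)$, so separation is exact for all sufficiently small $\nu>0$.

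\paragraph{Extension 2: Arbitrary modulations}
Now drop A2 and consider \eqref{eq:model} with $T$ equally weighted segments. Assume that the laws of each source in the different segments are equivalent, with log-ratios square-integrable in segment~1. In this paragraph all expectations refer to segment~1. Run unpenalized TCL with enough features to reach the true posterior. The choice $m=T-1$ always suffices, and $m=n$ suffices in the model of \cite{HM16}.

Centre the vector of logits over $\tau$ and over $\x$. The result is $\bm\ell(\x)=\sum_i\bm\ell_i(s_i)\in\R^T$, where $\bm\ell_i$ contains the centred log-ratios of source $i$. Split off the first principal component of each term:
\[
\bm\ell_i(s_i)=\m l_i\,q_i(s_i)+\m e_i(s_i),\qquad \E q_i^2=1,\quad \E q_i\m e_i=0,\quad \m l_i^T\m e_i=0 .
\]
Let $\m L=[\m l_1,\dots,\m l_n]$, let $\sigma^2$ be the smallest eigenvalue of $\m L^T\m L$, and let $\m N=\sum_i\E\,\m e_i\m e_i^T$.

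\begin{Theorem}\label{thm:design}
Suppose that $\sigma^2>\|\m N\|$, and let $\m z(\x)$ consist of the first $n$ principal components of $\bm\ell(\x)$. Then
\begin{equation}
\min_{\m A}\ \E\big|(q_1(s_1),\dots,q_n(s_n))^T-\m A\m z(\x)\big|^2\ \le\ \frac{\sum_{i\ne j}\E(\m l_j^T\m e_i)^2}{(\sigma^2-\|\m N\|)^2}.
\label{eq:design}
\end{equation}
\end{Theorem}

\noindent\textit{Proof:} We use an invariant-subspace estimate in the manner of \cite{DavisKahan}. The covariance of $\bm\ell$ is $\m L\m L^T+\m N$. Let $\m U$ contain its first $n$ orthonormal eigenvectors, with eigenvalue matrix $\bm\Lambda\succeq\sigma^2\m I$. By least squares, the left side of \eqref{eq:design} equals
\[
n-\tr(\bm\Lambda^{-1}\m U^T\m L\m L^T\m U)=\tr(\bm\Lambda^{-1}\m U^T\m N\m U)\le\sigma^{-2}\|\m N^{1/2}\m U\|_F^2 .
\]
Let $\bm\Pi$ project onto the columns of $\m L$. The eigenvector equation gives $(\m I-\bm\Pi)\m U=(\m I-\bm\Pi)\m N\m U\bm\Lambda^{-1}$, so
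\[
\|\m N^{1/2}\m U\|_F\le\|\m N^{1/2}\bm\Pi\|_F+\sigma^{-2}\|\m N\|\,\|\m N^{1/2}\m U\|_F .
\]
Finally, $\bm\Pi\preceq\sigma^{-2}\m L\m L^T$ gives $\|\m N^{1/2}\bm\Pi\|_F^2\le\sigma^{-2}\sum_{i\ne j}\E(\m l_j^T\m e_i)^2$. The three estimates together give \eqref{eq:design}. \qed

\medskip
The bound vanishes in two separate situations. In one-parameter exponential families, $\m e_i=0$ and the hypothesis says that $\m L$ has rank $n$. This is Theorem~1 of \cite{HM16}, for square-integrable statistics. If instead the modulators are pairwise independent, then $\m l_j^T\m e_i=0$ for any source families, because the entries of the two vectors are centred functions of $u_j$ and $u_i$.

\section{Counterexamples on artificial models}
\label{sec:examples}

Two finite examples show that the conditions on the penalty are needed. Both satisfy A1 and A2.

\paragraph{The threshold $\rho=1/2$ for weight decay is sharp}
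Take two sources with $s_i,u_i$ uniform on $\{-1,1\}$ and $\E s_iu_i=\rho\in(1/2,1)$. Let $\kappa=0$, $0<\beta<2\rho-1$ and $m\ge3$. Minimizing over factorizations of $K=\w^T\h$ turns the penalty into $\beta$ times the trace norm of $K$. The loss is then coercive and strictly convex in $K$ and the centred bias. Its unique minimizer is invariant under exchanging the sources and under each flip $(s_i,u_i)\mapsto(-s_i,-u_i)$. Hence the bias is constant and
\[
K=\alpha(s_1u_1+s_2u_2)+\alpha's_1s_2u_1u_2,\qquad
\Lo=\log\iint e^K-2\rho\alpha-\rho^2\alpha'+\beta(2|\alpha|+|\alpha'|).
\]
If $\alpha'=0$, optimality in $\alpha$ gives $\tanh\alpha=\rho-\beta$. The right derivative in $\alpha'$ is then $(\rho-\beta)^2-\rho^2+\beta=\beta(1+\beta-2\rho)<0$, a contradiction. So every minimizer has the mixture $s_1s_2$ in its feature span. This is the reason for penalty \eqref{eq:pen1}.

\paragraph{Without a penalty, TCL can prefer mixtures}
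Let $\beta=0$ and $m=n=2$. Let $u_1$ be uniform on $\{-1,1\}$, with $s_1=-u_1$ with probability $\eta$ and $s_1=u_1$ otherwise. Let $u_2$ be uniform on three values, with $s_2=u_2$ with probability $1/2$ and equal to each other value with probability $1/4$. The doubly centred matrix $\log p_2$ has rank two. By \eqref{eq:control} with $\pt=p_2$, every classifier for source~2 with one feature exceeds the Bayes loss by at least some $c>0$.

Suppose the feature span has a basis of functions of single sources. If at most one of them depends on $s_2$, the excess over the Bayes loss is at least $c$, by conditioning on $(s_1,u_1)$ and the chain rule for divergence. Otherwise $s_1$ is ignored, and the excess is at least $I(s_1;u_1)$, which tends to $\log2$ as $\eta\to0$.

Now write $\log p_2=\bm\psi(u_2)^T\bm\phi(s_2)+a_2(s_2)+b_2(u_2)$ with $\bm\phi,\bm\psi\in\R^2$. Take $\h=\bm\phi+s_1\m v$ and $\w=\bm\psi+u_1\m v$ for a vector $\m v$. Choose the bias so that the logits equal $-|\h-\w|^2/2+|\bm\psi|^2/2+b_2$, up to a function of $\x$. At $\eta=0$ the excess tends to zero as $|\m v|\to\infty$, and for fixed $\m v$ it is continuous in $\eta$. So for small $\eta>0$, these mixed features beat all separated features by a fixed margin.

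\section{Conclusion}

We showed that TCL can separate sources exactly without reproducing their distributions. For independently modulated sources, a variance penalty removes the need for an exponential family and reduces the linear indeterminacy to a rotation. It also bounds the nonlinear mixing at approximate optima, uniformly in the number of sources. The corresponding model is identifiable under measurable mixing. Near exponential families with bounded statistics, the original algorithm is already exact.

All these results concern the population loss. A finite random sample of segments satisfies A2 only approximately. Theorem~\ref{thm:design} applies to such a sample, but it requires a network that fits the posterior. We have not determined how many segments a narrower network needs, nor the best bound on the number of features per source.

\begin{thebibliography}{99}\small
\bibitem{DavisKahan} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7, 1970.
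\bibitem{GutchTheis} H.~W. Gutch and F.~J. Theis. Uniqueness of linear factorizations into independent subspaces. \emph{J. Multivariate Anal.}, 112, 2012.
\bibitem{HM16} A.~Hyv\"arinen and H.~Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. \emph{NIPS}, 2016. arXiv:1605.06336.
\bibitem{HP99} A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 12, 1999.
\bibitem{HST19} A.~Hyv\"arinen, H.~Sasaki, and R.~E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. \emph{AISTATS}, 2019.
\bibitem{iVAE} I.~Khemakhem, D.~P. Kingma, R.~P. Monti, and A.~Hyv\"arinen. Variational autoencoders and nonlinear ICA: A unifying framework. \emph{AISTATS}, 2020.
\bibitem{ICE} I.~Khemakhem, R.~P. Monti, D.~P. Kingma, and A.~Hyv\"arinen. ICE-BeeM: Identifiable conditional energy-based deep models based on nonlinear ICA. \emph{NeurIPS}, 2020.
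\bibitem{LyuFu} Q.~Lyu and X.~Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. \emph{ICML}, 2022.
\bibitem{Nielsen} B.~M.~G. Nielsen, E.~Marconato, A.~Dittadi, and L.~Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. \emph{NeurIPS}, 2025.
\bibitem{Reizinger} P.~Reizinger et al. Cross-entropy is all you need to invert the data generating process. \emph{ICLR}, 2025.
\bibitem{Roeder} G.~Roeder, L.~Metz, and D.~P. Kingma. On linear identifiability of learned representations. \emph{ICML}, 2021.
\bibitem{Shai} A.~Shai et al. Transformers learn factored representations. arXiv:2602.02385, 2026.
\bibitem{Sprekeler} H.~Sprekeler, T.~Zito, and L.~Wiskott. An extension of slow feature analysis for nonlinear blind source separation. \emph{JMLR}, 15, 2014.
\bibitem{Srebro} N.~Srebro, J.~Rennie, and T.~Jaakkola. Maximum-margin matrix factorization. \emph{NIPS}, 2004.
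\bibitem{Wen} Y.~Wen, K.~Zhang, Z.~Li, and Y.~Qiao. A discriminative feature learning approach for deep face recognition. \emph{ECCV}, 2016.
\bibitem{Witsenhausen} H.~S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 28, 1975.
\bibitem{Yi} S.~Yi, Y.~Lu, C.~Squires, and P.~Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.
\bibitem{Zhao} Y.~Zhao, T.~Behnia, V.~Vakilian, and C.~Thrampoulidis. Implicit geometry of next-token prediction: From language sparsity patterns to model representations. arXiv:2408.15417, 2024.
\bibitem{Zhu} Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam, and Q.~Qu. A geometric analysis of neural collapse with unconstrained features. \emph{NeurIPS}, 2021.
\bibitem{Zimmermann} R.~S. Zimmermann, Y.~Sharma, S.~Schneider, M.~Bethge, and W.~Brendel. Contrastive learning inverts the data generating process. \emph{ICML}, 2021.
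\end{thebibliography}

\newpage
\appendix
\section*{Supplementary Material}

Since $\m f$ is injective, we work with $\s$ in place of $\x$. Write $\Pop y=\int p\,y\,d\mu$ and $\Pt y=\int\pt\,y\,d\mu$. For centred $y,z$,
\begin{equation}
\Omega(y,z)=\tfrac12\langle y,Ay\rangle+\tfrac12\langle z,Bz\rangle,\qquad
A=\beta(I-\kappa\Pop^*\Pop),\quad B=\beta(I-\kappa\Pop\Pop^*).
\label{eq:AB}
\end{equation}
The same notation applies to a single pair $(s_i,u_i)$.

\subsection*{Proof of Theorem~\ref{thm:main}}

We first solve the problem for one source, dropping the index $i$.

\begin{Lemma}\label{lem:single}
Let $(s,u)$ satisfy \eqref{eq:overlap}, with maximal correlation at most $\rho<1$, and let $\beta>0$. There is a density $\pt=\exp(\lam(u)^T\q(s)+a(s)+b(u))$ with unit marginals such that:
\begin{enumerate}
\item[(i)] The functions $\q,\lam,a,b$ are bounded. The vectors $\q$ and $\lam$ are centred and have linearly independent entries, whose number is bounded in terms of $\chi,\rho,\beta$.
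\item[(ii)] We have $\Gamma\ge0$, and $\Gamma(q_j,\lambda_j)=0$ for each entry $j$.
\item[(iii)] The vector $\q$ is a function of $\bar s$, and $\pt$ is a function of $(\q,\lam)$.
\item[(iv)] As $\beta\to0$, $D(p\|\pt)\to0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
It suffices to treat the pair $(\bar s,u)$. Indeed, $\Pop$ and the resulting $\Pt$ both vanish on the orthogonal complement of the functions of $\bar s$, so (ii) carries over to $(s,u)$. Below, $C$ and $c$ denote positive constants depending only on $\chi,\rho,\beta$. On centred functions, $A,B\succeq\beta(1-\rho^2)I$.

\emph{Step 1: finite problems.} Take nested finite partitions of the two spaces that generate their $\sigma$-fields, and discard null cells. Let $\E_N$ denote averaging over the cells of level $N$. Over step functions of level $N$, with $\h,\w$ centred and of any finite length, minimize
\[
J=\iint(e^\ell-1-p\,\ell)+\Omega(\h,\w),\qquad \ell=\w^T\h+a+b .
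\]
The objective depends on $\h,\w$ only through the Gram matrix of their finitely many values, so a bounded length suffices. The integral is coercive in $\ell$ because $p>0$. It is at least $-\iint p\log p\ge-\log\chi^2$. The penalty is coercive in $\h,\w$. So a minimizer exists, its value satisfies $J_N\le0$, and $\|\h\|_2,\|\w\|_2\le C$. Centring is no restriction, because constants can be absorbed in $a,b$.

Varying $a$ and $b$ shows that $\pt_N=e^{\ell_N}$ has unit marginals. Let $\Pt_N$ and $\Gamma_N$ be the corresponding operator and form. Varying $\w$ and $\h$ gives
\begin{align}
\beta\w+\Pt_N\h&=\E_N\Pop(\h+\beta\kappa\Pop^*\w),\label{eq:statw}\\
\beta\h+\Pt_N^*\w&=\E_N\Pop^*(\w+\beta\kappa\Pop\h).\label{eq:stath}
\end{align}
Appending a coordinate $(ty,tz)$ changes $J$ by $t^2\Gamma_N(y,z)+O(t^4)$. From this, and from scaling $(\h,\w)$, we get
\begin{equation}
\Gamma_N\ge0\ \text{ on step functions of level }N,\qquad
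\Omega(\h,\w)=\iint(p-\pt_N)\,\w^T\h .
\label{eq:kktN}
\end{equation}

\emph{Step 2: uniform bounds.} By \eqref{eq:overlap}, $\|\Pop y\|_\infty\le\chi\|y\|_2$. So the right side of \eqref{eq:statw} is bounded by $C$. By the unit marginals, $(\Pt_N\h)(u)=\nabla\Lambda(\w(u))$ for the convex function $\Lambda(v)=\log\int e^{v^T\h+a}d\mu$. Subtract \eqref{eq:statw} at two points $u,u'$ and take the inner product with $\w(u)-\w(u')$. Since $\nabla\Lambda$ is monotone, $\beta|\w(u)-\w(u')|\le2C$. As $\w$ is centred, $\|\w\|_\infty\le C$.

The operators $\E_N$, $\Pop^*$ and $\Pt_N^*$ are contractions in the supremum norm. Hence \eqref{eq:stath} gives $\|\h\|_\infty\le C$. Consequently
\begin{equation}
e^{-C}\le\frac{\pt_N(s,u)\,\pt_N(s',u')}{\pt_N(s,u')\,\pt_N(s',u)}\le e^{C}.
\label{eq:cross}
\end{equation}
Clearing the denominator and integrating over $s',u'$ yields $|\ell_N|\le C$.

\emph{Step 3: the limit.} For $N'>N$, concatenate the features and the weights of the two minimizers, scale them by $1/\sqrt2$, and average their $a$ and $b$. This competitor has $\ell=(\ell_N+\ell_{N'})/2$, and its penalty is the average of the two penalties. Strong convexity of the exponential on $[-C,C]$ gives
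\[
J_{N'}\le\tfrac12(J_N+J_{N'})-c\|\ell_N-\ell_{N'}\|_2^2 .
\]
The sequence $J_N$ decreases and is bounded below. So $\ell_N$ converges in $L^2$ to some $\ell$ with $|\ell|\le C$, and $\pt_N\to\pt=e^\ell$ in $L^2$. The limit has unit marginals. By \eqref{eq:kktN} and density of the step functions, $\Gamma\ge0$.

Write $\ell=K+a+b$ with $K$ centred in both variables; all three terms are bounded. The kernels $K_N=\w_N^T\h_N$ are obtained by centring $\ell_N$, so $K_N\to K$ in $L^2$.

\emph{Step 4: finite order.} Regard kernels as operators between the centred $L^2$ spaces, and put
\[
G=B^{-1/2}(\Pop-\Pt)A^{-1/2},\qquad \hat K=B^{1/2}KA^{1/2}.
\]
The inequality $\Gamma\ge0$ says that $\|G\|\le1$. Also $\|G\|_{HS}\le C$. The trace norm of $B^{1/2}K_NA^{1/2}$ is at most $\sum_j\|A^{1/2}h_{N,j}\|_2\|B^{1/2}w_{N,j}\|_2\le\Omega(\h_N,\w_N)$. By \eqref{eq:kktN} and lower semicontinuity of the trace norm,
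\[
\|\hat K\|_{\rm tr}\le\iint(p-\pt)K=\langle G,\hat K\rangle_{HS}.
\]
Take a singular value decomposition $\hat K=\sum_jt_j\,e_j'\otimes e_j$ with $t_j>0$. Since $\|G\|\le1$, the inequality forces $\langle e_j',Ge_j\rangle=1$ for every $j$. There are therefore at most $\|G\|_{HS}^2$ terms.

Put $q_j=\sqrt{t_j}A^{-1/2}e_j$ and $\lambda_j=\sqrt{t_j}B^{-1/2}e_j'$. Both families are linearly independent, $K=\lam^T\q$, and $\Gamma(q_j,\lambda_j)=t_j-t_j=0$. These functions lie in the ranges of $K^*$ and $K$, whose kernel is bounded, so they are bounded. This proves (i) and (ii). The unit marginals give $e^{-a}=\int e^{\lam^T\q+b}d\pi$, so $a$ is a function of $\q$. Likewise $b$ is a function of $\lam$. This proves (iii).

\emph{Step 5: small $\beta$.} By (ii) and \eqref{eq:identity}, $(\q,\lam,b)$ minimizes $\Lo$ among classifiers of any finite width. Hence $D(p\|\pt)\le D(p\|r)+\Omega(\h,\w)$ for each such classifier. The average $p_N$ of $p$ over the product cells of level $N$ is one such $r$, and its penalty is proportional to $\beta$. So $\limsup_{\beta\to0}D(p\|\pt)\le D(p\|p_N)$. Finally, $D(p\|p_N)=\iint p\log p-\iint p_N\log p_N\to0$, because $p_N\to p$ in $L^2$.
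\end{proof}

Apply the lemma to every source and put $\pt=\prod_i\pt_i$. By A2, $\mu=\bigotimes_i\mu_i$, $p=\prod_ip_i$, and $\pt$ has unit marginals.

For $S\subset\{1,\dots,n\}$, let $H_S$ be the tensor product over $i\in S$ of the centred subspaces of $L^2(\mu_i)$. Define $H_S'$ in the same way from the $\pi_i$. Then
\[
L^2(\mu)=\bigoplus_SH_S,\qquad L^2(\pi)=\bigoplus_SH_S'\oplus H_\perp',
\]
where $H'_\perp$ is the orthogonal complement of the functions of $(u_1,\dots,u_n)$. Denote the components of $y$ and $z$ by $y_S$, $z_S$ and $z_\perp$.

\begin{Lemma}\label{lem:tensor}
Under A1--A3, $\gamma>0$ and
\[
\Gamma(y,z)\ge\sum_i\Gamma_i(y_{\{i\}},z_{\{i\}})+\frac\gamma2\sum_{|S|\ge2}\big(\|y_S\|_2^2+\|z_S\|_2^2\big)+\frac\beta2\|z_\perp\|_2^2 .
\]
On $H_{\{i\}}\oplus H'_{\{i\}}$, the form $\Gamma$ equals $\Gamma_i$.
\end{Lemma}

\begin{proof}
The operators $\Pop$ and $\Pt$ map $H_S$ into $H_S'$, where they act as $\bigotimes_{i\in S}\Pop_i$ and $\bigotimes_{i\in S}\Pt_i$. Their adjoints vanish on $H'_\perp$. By \eqref{eq:AB}, $\Gamma$ is a sum over these blocks, and only the blocks with $|S|\ge2$ need an argument.

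Write $X\lhd(Y,Z)$ if the operator $\left(\begin{smallmatrix}Y&X^*\\X&Z\end{smallmatrix}\right)$ is positive semidefinite. This relation is preserved by sums and by changing the sign of $X$. It is also preserved by tensor products, since the block operator for $X_1\otimes X_2\lhd(Y_1\otimes Y_2,Z_1\otimes Z_2)$ is a compression of the tensor product of the two block operators.

Put $g(\sigma)=\beta(1-\kappa\sigma^2)$, $F(\sigma)=\sigma+g(\sigma)$ and $|X|=(X^*X)^{1/2}$. The singular value decomposition and the inequality $\Gamma_i\ge0$ give, respectively,
\[
\Pop_i\lhd(|\Pop_i|,|\Pop_i^*|),\qquad \Pt_i-\Pop_i\lhd\big(g(|\Pop_i|),g(|\Pop_i^*|)\big).
\]
Expand $\bigotimes_{i\in S}[\Pop_i+(\Pt_i-\Pop_i)]$ and sum these relations over all terms except $\bigotimes_{i\in S}\Pop_i$. On $H_S$ we obtain
\begin{equation}
\Pt-\Pop\ \lhd\ \Big(\bigotimes_{i\in S}F(|\Pop_i|)-\bigotimes_{i\in S}|\Pop_i|,\ \ \bigotimes_{i\in S}F(|\Pop_i^*|)-\bigotimes_{i\in S}|\Pop_i^*|\Big).
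\label{eq:dom}
\end{equation}

For $\sigma,\sigma'\in[0,\rho]$, direct expansion gives
\[
F(\sigma\sigma')-F(\sigma)F(\sigma')=\begin{cases}
\beta(1-\sigma-\sigma'-\beta),&\kappa=0,\\[2pt]
\beta(1-\sigma)(1-\sigma')\,[\,1-\sigma\sigma'-\beta(1+\sigma)(1+\sigma')\,],&\kappa=1.
\end{cases}
\]
Under A3 this is at least $\gamma>0$. Since $F\ge0$ and $[0,\rho]$ is closed under multiplication, induction gives, for $|S|\ge2$ and $\sigma_i\in[0,\rho]$,
\[
\prod_{i\in S}F(\sigma_i)-\prod_{i\in S}\sigma_i\le g\Big(\prod_{i\in S}\sigma_i\Big)-\gamma .
\]
Products of eigenvectors of the $|\Pop_i|$ form a basis of $H_S$. This basis diagonalizes both $A=g(\bigotimes_{i\in S}|\Pop_i|)$ and the first operator on the right of \eqref{eq:dom}. That operator is therefore at most $A-\gamma I$. In the same way, the second is at most $B-\gamma I$. So $\Pt-\Pop\lhd(A-\gamma I,B-\gamma I)$ on this block, which is the required inequality.
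\end{proof}

We can now prove the theorem. Take $\h=\q$ and $\w=\lam$, padded with zeros to length $m$, and $b=\sum_ib_i$. Then $r=\pt$ and every $\Gamma(h_j,w_j)$ vanishes. Since $\Gamma\ge0$, this is a minimizer by \eqref{eq:identity}. Any centred triple with excess loss at most $\varepsilon$ therefore satisfies
\begin{equation}
D(\pt\|r)+\sum_{j=1}^m\Gamma(h_j,w_j)\le\varepsilon .
\label{eq:excess}
\end{equation}
Lemma~\ref{lem:tensor} gives $\sum_{|S|\ge2}\|\h_S\|_2^2\le2\varepsilon/\gamma$, which is \eqref{eq:stable}.

Now let $0\le\varepsilon\le1$, and let constants depend on the source model and the penalty. Let $\mathcal N$ be the space of centred pairs $(y,z)$ with $\Gamma(y,z)=0$. In the variables $A_i^{1/2}y$ and $B_i^{1/2}z$, the form $2\Gamma_i$ is given by the identity minus a compact self-adjoint operator. Together with Lemma~\ref{lem:tensor}, this shows that $\mathcal N$ has finite dimension and that $\Gamma\ge c\,\mathrm{dist}(\cdot,\mathcal N)^2$. Projecting each $(h_j,w_j)$ onto $\mathcal N$ gives $\h',\w'$ with
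\[
\|\h-\h'\|_2^2+\|\w-\w'\|_2^2\le C\varepsilon .
\]
The minimum of $\Lo$ is at most $0$, and $\E\log r\le\iint p\log p$. Hence $\Omega(\h,\w)\le C$. The operator $\Pop$ has norm $\rho$ on centred functions, so $\|\h\|_2,\|\w\|_2\le C$. By \eqref{eq:control}, \eqref{eq:excess} and the Cauchy--Schwarz inequality,
\begin{equation}
\|\w'^T\h'-\lam^T\q\|_1\le C\sqrt\varepsilon .
\label{eq:close}
\end{equation}

Extend the $k$ pairs $(q_j,\lambda_j)$ to a basis $(q_j,\lambda_j)_{j\le k'}$ of $\mathcal N$. The form $\Gamma$ is positive definite on centred pairs $(y,0)$, and on centred pairs $(0,z)$. So the $q_j$ are linearly independent, the $\lambda_j$ are linearly independent, and hence so are the kernels $\lambda_jq_l$.

There is one $m\times k'$ matrix $\m M$ with $\h'=\m M(q_j)_{j\le k'}$ and $\w'=\m M(\lambda_j)_{j\le k'}$. By \eqref{eq:close} and equivalence of norms in finite dimension,
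\[
\|\m M^T\m M-\mathrm{diag}(\m I_k,0)\|\le C\sqrt\varepsilon .
\]
The last $k'-k$ columns of $\m M$ thus have squared norm at most $C\sqrt\varepsilon$. By polar decomposition, the first $k$ columns are within $C\sqrt\varepsilon$ of a matrix $\m O$ with orthonormal columns. Therefore
\[
\|\h-\m O\q\|_2^2+\|\w-\m O\lam\|_2^2\le C\sqrt\varepsilon .
\]
This completes (b), and the case $\varepsilon=0$ gives (a).

For (c), if $k_i=0$ then $\pt_i=1$. Evaluating $\Gamma_i\ge0$ at the top singular functions of $\Pop_i$ gives $\rho_i\le\beta$. Next, $\pt_i$ defines a posterior for $u_i$ that depends on $s_i$ only through $\q_i$. Hence
\[
I(s_i;u_i)\ge I(\q_i(s_i);u_i)\ge\E\log\pt_i=I(s_i;u_i)-D(p_i\|\pt_i).
\]
The source depends on $\tau$ only through $u_i$, so Lemma~\ref{lem:single}(iv) finishes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:plain}}

Constants depend only on $M$ in Step~1 and only on $n,M$ in Step~2. They never depend on $\nu$. We may centre $q_i^0$ and $\lambda_i^0$, and we take $\delta\le1$. Additive constants in the $q_i$ are absorbed in $\m d$.

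\emph{Step 1: a surrogate for one source.} Drop the index $i$ and put $\eta=\|e\|_\infty$. The cross ratios of $p$ are bounded as in \eqref{eq:cross}, so $|\log p|\le C$. Put $p^0=pe^{-\nu e}$. Its logarithm is bounded and has the form $\nu\lambda^0q^0+a(s)+b(u)$.

We will find $q,\lambda$, uniformly within $C\eta$ of $q^0,\lambda^0$, and a density $\pt=\exp(\nu\lambda q+\tilde a+\tilde b)$, such that
\begin{equation}
\|p-\pt\|_\infty\le C\nu\eta,\qquad \int(p-\pt)\binom1q\,d\mu=0,\qquad\int(p-\pt)\binom1\lambda\,d\pi=0 .
\label{eq:annihilate}
\end{equation}

Let $\bm\phi=(1,q^0)^T$ and $\bm\psi=(1,\lambda^0)^T$, and let $\Pi_\phi,\Pi_\psi$ be the orthogonal projections onto their spans. The projection $\Pi=I-(I-\Pi_\phi)\otimes(I-\Pi_\psi)$ is orthogonal on $L^2$ and bounded on $L^\infty$. Its range consists of the kernels
\[
\xi=\m y(s)^T\bm\psi(u)+\bm\phi(s)^T\m z(u),\qquad \m y=(y_0,y_1)^T,\quad\m z=(z_0,z_1)^T .
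\]
We fix $\m y,\m z$ by requiring $\m y^T\bm\psi=(I\otimes\Pi_\psi)\xi$. They then depend linearly and boundedly on $\xi$, in both $L^2$ and $L^\infty$. Let $X$ be the range of $\Pi$ in $L^\infty$.

The map $\xi\mapsto\Pi(p^0\xi)$ has a bounded inverse on $X$. To prove this, take $\zeta\in X$. Since $p^0\ge c$, there is a unique solution of $\Pi(p^0\xi)=\zeta$ in the $L^2$ range of $\Pi$, and $\|\xi\|_2\le C\|\zeta\|_\infty$. Integrating the equation against $\bm\psi$ gives, for almost every $s$,
\[
\Big(\int p^0\bm\psi\bm\psi^Td\pi\Big)\m y(s)=\int\big(\zeta-p^0\bm\phi^T\m z\big)\bm\psi\,d\pi .
\]
The matrix on the left is at least $c\m I$. The right side is bounded by $C(\|\zeta\|_\infty+\|\m z\|_2)$. So $\|\m y\|_\infty\le C\|\zeta\|_\infty$, and the same argument bounds $\m z$.

For $\xi\in X$ in a small ball of fixed radius, put
\[
q=q^0+y_1,\qquad\lambda=\lambda^0+z_1,\qquad\pt_\xi=p^0\exp\big(\nu(\xi+y_1z_1)\big).
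\]
Then $\pt_\xi$ has the required exponential form. Let $\Pi_\xi$ be defined like $\Pi$, with $q,\lambda$ in place of $q^0,\lambda^0$. As an operator on $L^\infty$, it depends smoothly on $\xi$, with bounded first and second derivatives. Consider the map into $X$ given by
\[
\Phi(\xi)=\nu^{-1}\,\Pi\,\Pi_\xi(\pt_\xi-p).
\]
It satisfies $\|\Phi(0)\|\le C\eta$ and $\|\Phi''\|\le C$. Its derivative $\Phi'(0)$ is within $C\eta$ of $\xi\mapsto\Pi(p^0\xi)$, so it has a bounded inverse when $\delta$ is small. The map $\xi\mapsto\xi-\Phi'(0)^{-1}\Phi(\xi)$ is then a contraction of a ball of radius $C\eta$, and its fixed point is a zero of $\Phi$.

At this point $\|\Pi-\Pi_\xi\|<1$, so $\Pi$ is injective on the range of $\Pi_\xi$. Hence $\Pi_\xi(\pt_\xi-p)=0$, which gives the two equations in \eqref{eq:annihilate}. The bound in \eqref{eq:annihilate} follows from $\|\xi\|_\infty\le C\eta$. Finally we centre $q$ and $\lambda$, which preserves \eqref{eq:annihilate}.

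\emph{Step 2: global optimality.} Put $\pt=\prod_i\pt_i$, $\q=(q_1,\dots,q_n)^T$ and $\lam=(\lambda_1,\dots,\lambda_n)^T$. By A2 and \eqref{eq:annihilate}, $\pt$ has unit marginals and $\|p-\pt\|_\infty\le C\nu\delta$. Also $\int(p-\pt)\q\,d\mu=0$ and $\int(p-\pt)\lam\,d\pi=0$, because all factors but one integrate to~$1$. Our candidate is the classifier with features $\q$, weights $\nu\lam$ and $r=\pt$.

Take any classifier whose loss is at most that of the candidate. Write its centred features and weights as $\h$ and $\nu\w$, and put $t=\|\w^T\h-\lam^T\q\|_1$. By \eqref{eq:identity} with $\Omega=0$, and by \eqref{eq:control},
\begin{equation}
c\min(\nu t,\nu^2t^2)\le D(\pt\|r)\le\nu\iint(p-\pt)\,\w^T\h .
\label{eq:basic}
\end{equation}
Since $\iint(p-\pt)\lam^T\q=0$, the right side is at most $C\nu^2\delta t$. For small $\delta$, this excludes $\nu t\ge1$ and gives $t\le C\delta$.

Decompose $\h=\m U\q+\h^\perp$ and $\w=\m V\lam+\w^\perp$, with $\h^\perp$ orthogonal to $\q$ and $\w^\perp$ orthogonal to $\lam$. The matrices $\m U,\m V$ are square because $m=n$. The vectors $\q,\lam$ are bounded and have covariances at least $c\m I$, so the projections onto their spans are bounded on $L^1$. Applying these projections and their complements to $\w^T\h-\lam^T\q$ gives
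\[
\|\m U^T\m V-\m I\|\le Ct,\qquad\|\m V^T\h^\perp\|_1\le Ct,\qquad\|\m U^T\w^\perp\|_1\le Ct .
\]
For small $\delta$, both $\m U$ and $\m V$ are therefore invertible, with $\|(\m U^T\m V)^{-1}\|\le2$. The identity
\[
(\h^\perp)^T\w^\perp=(\m V^T\h^\perp)^T(\m U^T\m V)^{-1}(\m U^T\w^\perp)
\]
shows that this kernel has $L^1$ norm at most $Ct^2$. It is the only part of $\w^T\h$ that contributes to the right side of \eqref{eq:basic}. So $c\nu^2t^2\le C\nu^2\delta t^2$, and $t=0$ once $\delta$ is small enough.

Then \eqref{eq:basic} gives $r=\pt$, so the candidate is a global minimizer. Also $\h^\perp=0$, so every minimizer has centred features $\h=\m U\q$ with $\m U$ invertible. \qed

\end{document}
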